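# One lag is enough: an Eckart–Young theorem for all forecasting horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep projection networks (DPNets) learn the leading singular functions of a transfer operator at one lag, and the resulting model is then iterated far beyond that lag. We ask how much accuracy this extrapolation must cost, and show that it need cost nothing. If a stationary Markov process, in discrete or continuous time, has a compact transfer operator $\mathcal T_h$, then the best $r$-dimensional linear model has error exactly $\sigma_{r+1}(\mathcal T_h)$ over all horizons $t\ge h$. No reversibility, normality or spectral gap is needed. In discrete time, the DPNets forecast attains this optimum after its output is multiplied by one scalar. An optimality gap $\Delta$ in the score adds at most $\sqrt{t\Delta}$, and this order is sharp. In continuous time, regressing the generator on the same features can fail completely: for an Ornstein–Uhlenbeck process, its error can be close to one while the discarded singular values are arbitrarily small in $\ell^p$, for any given $p>1$. The optimal model comes instead from a generator corrected by its time reversal.

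## 1 Introduction

Low-dimensional models of stochastic dynamics are usually fitted to short transitions and used for long predictions. For reversible systems, the spectral theorem justifies this practice, because the same eigenfunctions are optimal at every lag. For irreversible systems, the singular functions depend on the lag and need not span invariant subspaces. A model built on them discards part of the observable at every step.

Kostic et al. (2024) propose such a pipeline. Their DPNets maximize a one-step score whose optimum is the leading left singular subspace of the transfer operator $\mathcal T$. They then regress $\mathcal T$ on this subspace and forecast with powers of the fitted matrix. Their analysis bounds the one-step approximation error by $\sigma_{r+1}(\mathcal T)$, which telescopes to $t\,\sigma_{r+1}(\mathcal T)$ after $t$ steps. Yet they report forecast errors that stay nearly flat in $t$. Their continuous-time theory covers self-adjoint generators only. These observations raise our question:

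*Does the singular value discarded at one lag determine the best possible error at all later times?*

**Previous work.** Singular subspaces of transfer operators are learned by Wu and Noé (2020), Kostic et al. (2024) and Jeong et al. (2025), all with optimality statements at the training lag. For reversible chains, Sarich et al. (2010) bound long-time errors of Markov state models, and Fornace and Lindsey (2025) give gap-free bounds for compressed generators. Without reversibility, Conradie et al. (2026) give multi-step a posteriori bounds. The closest uniform-in-time result is due to Inzerilli et al. (2023), for kernel estimators. It multiplies the one-step error by a power bound of the estimator and by $\sum_t\|\mathcal T^t|_{\mathbf 1^\perp}\|$, which diverges as mixing slows. We show that the error of rank reduction carries neither factor, and we determine it exactly.

Our tools come from systems theory. The theorem of Adamyan, Arov and Krein (1971), put in state-space form by Glover (1984), solves model reduction in the Hankel norm. That norm integrates over time, and the optimal error is computed from infinite-horizon Gramians. We bound the error at every instant by a singular value at one lag. The matrix in our Lemma 1 is Glover's, with different Gramians. The abstract theorem of Treil and Volberg (1994), applied to an isometric dilation, suggests another route to Theorem 1. To our knowledge, the theorem has not been stated in either literature. The upper bound in Theorem 3 adapts the classical bound for balanced truncation (Enns, 1984; Glover, 1984; Guiver and Opmeer, 2014), using a time-domain argument as in Sandberg and Rantzer (2004).

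**Contributions.** **1)** We find the optimal all-horizon error of $r$-dimensional models, in discrete and continuous time (Thm. 1). **2)** We give sharp forecasting bounds for DPNets in terms of their score (Thm. 2 and Prop. 1). **3)** We show that generator regression on singular functions is controlled by the sum of the discarded singular values, and by no $\ell^p$ norm of them with $p>1$ (Thm. 3).

**Notation.** Hilbert spaces are real and separable. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. A contraction has norm at most one. An operator $L$ is dissipative if $\langle x,Lx\rangle\le0$ on its domain. Finally, $(u\otimes v)f=\langle v,f\rangle u$.

## 2 Forecasting from a representation learned at one lag

**Background.** Let $(X_t)_{t\in\mathbb T}$ be a time-homogeneous Markov process with invariant distribution $\pi$, where $\mathbb T=\mathbb N_0$ or $[0,\infty)$. The operators $\mathcal T_tf(x)=\mathbb E[f(X_t)\mid X_0=x]$ form a contraction semigroup on $\mathcal F=L^2_\pi$. In discrete time we put $\mathcal T=\mathcal T_1$. In continuous time we assume strong continuity and write $\mathcal L$ for the generator.

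**Latent linear models.** A *model of order $r$* consists of a bounded linear encoder $B:\mathcal F\to\mathbb R^d$ with $d\le r$, a linear decoder $C$, and a matrix semigroup $A_t$. Here $A_t=A^t$ in discrete time and $A_t=e^{tA}$ in continuous time. The best error from lag $h$ onwards is
$$
\mathcal E_r(h):=\inf_{A,B,C}\ \sup_{t\in\mathbb T}\|\mathcal T_{h+t}-CA_tB\|.
$$
Taking $t=0$ gives $\mathcal E_r(h)\ge\sigma_{r+1}(\mathcal T_h)$ by the Eckart–Young theorem. The family $[\![\mathcal T_h]\!]_r\mathcal T_t$, where $[\![\cdot]\!]_r$ is the truncated SVD, has this accuracy but requires running the full dynamics. The issue is whether autonomous dynamics in $r$ dimensions can do as well.

**Approach.** Since $\mathcal T_h$ commutes with the semigroup, both $\|f\|$ and $\|\mathcal T_hf\|$ decrease along trajectories. We combine these two dissipation inequalities into one quadratic form on pairs of true and latent states. The form never increases and dominates the squared forecast error. Its initial value therefore bounds the error at all times.

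## 3 Error bounds for all horizons

Our main result holds for any contraction semigroup. Proofs are in the appendix.

**Theorem 1.** *Let $(\mathcal T_t)_{t\in\mathbb T}$ be a contraction semigroup on a Hilbert space $\mathcal F$, strongly continuous if $\mathbb T=[0,\infty)$. Let $K$ be a compact operator from $\mathcal F$ to a Hilbert space, with $\|K\mathcal T_tf\|\le\|Kf\|$ for all $t$ and $f$. For every $r$ there is a model of order $r$, with $\|A_t\|\le1$, $\|B\|\le\|K\|$ and $\|C\|\le1$, such that*
$$
\sup_{t\in\mathbb T}\|K\mathcal T_t-CA_tB\|=\sigma_{r+1}(K).
$$
*In particular, if $\mathcal T_h$ is compact, then*
$$
\mathcal E_r(h)=\sigma_{r+1}(\mathcal T_h),
$$
*and the infimum is attained.*

Nonlinear models of the same dimension cannot do better. By the Borsuk–Ulam theorem, any continuous encoder from $\mathcal F$ to $\mathbb R^r$ identifies two unit vectors $\pm f$ in the span of the first $r+1$ right singular functions of $K$. One of them incurs error at least $\sigma_{r+1}(K)$ at $t=0$.

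When the resolvent $K=(\mu-\mathcal L)^{-1}$, $\mu>0$, is compact, the theorem also gives the optimal error over all $t\ge0$ for observables with $\|(\mu-\mathcal L)f\|\le1$.

**DPNets in discrete time.** Let $\mathcal T$ be compact, and let $P$ be the orthogonal projection onto a representation space of dimension at most $r$. In the population limit, the $t$-step least-squares forecast of Kostic et al. (2024, Sec. 4) is $(P\mathcal T)^t$. Define
$$
\Delta:=\sum_{i\le r}\sigma_i^2(\mathcal T)-\|P\mathcal T\|_{\rm HS}^2 .
$$
Both DPNets scores are at most $\|P\mathcal T\|_{\rm HS}^2$, so $\Delta$ is at most the optimality gap of either score.

**Theorem 2.** *Let $\sigma=\sigma_{r+1}(\mathcal T)$. For every integer $t\ge1$,*
$$
\|\mathcal T^t-(1-\sigma^2)(P\mathcal T)^t\|\le\sigma+\sqrt{t\Delta},\tag{1}
$$
$$
\|\mathcal T^t-(P\mathcal T)^t\|\le\frac{2\sigma}{1+\sqrt{1-\sigma^2}}+\sqrt{2t\Delta}.\tag{2}
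$$
*For the error on a fixed unit observable $f$, the factor $t$ under the roots can be replaced by $\sum_{0\le k<t}\|\mathcal T^kf\|^2$.*

At $\Delta=0$, the unmodified forecast is thus within a factor $1+O(\sigma^2)$ of optimal over all horizons. Multiplying its output by $1-\sigma^2$ makes it exactly optimal.

The constants at $\Delta=0$ are those of the Schwarz–Pick lemma for the disc of contractions $P\mathcal T+\zeta(I-P)\mathcal T/\sigma$, $|\zeta|\le1$. Such discs are familiar from the theory of Harnack equivalence (Khatskevich et al., 1991). The passage from a Hilbert–Schmidt gap to an operator norm bound is related to Gu (2015), who treats a single matrix. Both terms of (2) are needed.

**Proposition 1.**

*(i) For every $\sigma\in(0,1)$ and $\varepsilon>0$, there are a Gaussian autoregressive process and integers $r,t$ such that $\sigma_{r+1}(\mathcal T)=\sigma$, $\Delta=0$, and the left side of (2) exceeds $2\sigma/(1+\sqrt{1-\sigma^2})-\varepsilon$.*

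*(ii) For every $t\ge2$ and $0<\Delta\le1/t$, there are a four-state chain with $\sigma_3(\mathcal T)=0$ and a two-dimensional representation with gap $\Delta$ such that $\|\mathcal T^t-(P\mathcal T)^t\|\ge\sqrt{t\Delta}/5$.*

**Generator regression.** In continuous time, Theorem 2 applied to $\mathcal T_h$ covers only multiples of $h$. The natural way to reach the other times is to regress the generator on the learned features. Write $\sigma_j=\sigma_j(\mathcal T_h)$, let $P_r$ project onto the first $r$ left singular functions, and put $\mathcal L_r=P_r\mathcal LP_r$. The resulting error is
$$
\mathcal E_r^{\rm gen}(h):=\sup_{t\ge0}\|\mathcal T_{h+t}-e^{t\mathcal L_r}P_r\mathcal T_h\|.
$$
For reversible processes it equals $\sigma_{r+1}$. In general it can be much larger.

**Theorem 3.**

*(i) Suppose that $\mathcal T_h$ is compact, its range lies in the domain of $\mathcal L$, and $\sigma_r>0$. Then*
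$$
\mathcal E_r^{\rm gen}(h)\le2\sum_{j>r}\sigma_j .
$$

*(ii) For every $p>1$ and $\varepsilon>0$, there are a finite-dimensional nondegenerate Ornstein–Uhlenbeck process, a lag $h$ and an order $r$ satisfying these hypotheses, with $\sigma_r>\sigma_{r+1}$, such that*
$$
\Big(\sum_{j>r}\sigma_j^p\Big)^{1/p}\le\varepsilon
\qquad\text{and}\qquad
\mathcal E_r^{\rm gen}(h)\ge1-\varepsilon .
$$

For $p=2$, the features in (ii) maximize the DPNets score and capture all but $\varepsilon^2$ of $\|\mathcal T_h\|_{\rm HS}^2$. Regressing $\mathcal T_h$ on them has error at most $2\varepsilon$ at every multiple of $h$. Regressing the exact generator on them is hardly better than predicting zero.

## 4 Methods

**Discrete time.** Only the decoder changes. The factor $1-\sigma^2$ in (1) is applied once, after all $t$ steps. If the representation contains the constants, they are forecast exactly, and the factor need only be applied to the centered observable.

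**Continuous time.** In finite dimensions, put $G=K^*K$ and choose $\sigma_{r+1}(K)<s<\sigma_r(K)$. For a strictly dissipative generator $L$, form
$$
\widehat L=(G-s^2I)^{-1}(GL+s^2L^*).\tag{3}
$$
For a Markov semigroup, $L^*$ generates the time-reversed process. Lemma 1 shows that $\widehat L$ has exactly $r$ stable eigenvalues, and that its restriction to their invariant subspace generates a model with error at most $s$.

This also repairs generator regression. Learn $n>r$ singular functions, regress the generator on them, and reduce the resulting $n$-dimensional system by Theorem 1. Its hypotheses hold by (7) below. The final model has order $r$ and error at most $\sigma_{r+1}+2\sum_{j>n}\sigma_j$.

## 5 Conclusions

One singular value at one lag determines how well a linear model of a given order can forecast a Markov process at all later times. DPNets essentially attain this limit in discrete time, while generator regression can miss it by an unbounded factor. Our results concern population quantities in $L^2_\pi$. They do not include sampling error, and the optimal models need not preserve positivity. Estimating (3) from data is a natural next problem.

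# Appendix

Appendices A and B prove Theorems 1 and 2. Appendix C recalls Gaussian transfer operators and proves Proposition 1. Appendix D proves Theorem 3.

## A The optimal model

We first treat finite dimensions.

**Lemma 1.** *Let $L$ be an $n\times n$ matrix and $K$ a linear map from $\mathbb R^n$ to a Hilbert space. With $G=K^*K$, assume*
$$
L+L^*\prec0,\qquad GL+L^*G\preceq0 .
$$
*Let $s>0$ differ from every singular value of $K$, and let $d$ singular values exceed $s$. Then there are a dissipative $d\times d$ matrix $A$ and maps $B,C$, with $\|B\|\le\|K\|$ and $\|C\|\le1$, such that*
$$
\|Ke^{tL}-Ce^{tA}B\|\le s\quad(t\ge0),\qquad \|KW^k-CZ^kB\|\le s\quad(k\in\mathbb N_0).
$$
*Here $W=(I+L)(I-L)^{-1}$ and $Z=(I+A)(I-A)^{-1}$.*

*Proof.* **The latent space.** Put $J=G-s^2I$ and define $\widehat L$ by (3). Then
$$
J\widehat L+\widehat L^*J=GL+L^*G+s^2(L+L^*)\prec0 .
$$
Thus $\langle v,Jv\rangle$ strictly decreases along nonzero trajectories of $\widehat L$. In particular, $\widehat L$ has no eigenvalue on the imaginary axis. Letting time tend to $\pm\infty$ shows that $J$ is positive definite on the stable subspace $\mathcal V$ and negative definite on the unstable subspace. These subspaces are complementary, and $J$ has $d$ positive eigenvalues. Hence $\dim\mathcal V=d$.

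Identify $\mathcal V$ with $\mathbb R^d$ using the norm $|v|^2=\langle v,Jv\rangle$. Then $A=\widehat L|_{\mathcal V}$ is dissipative. Let $B$ be the $J$-orthogonal projection onto $\mathcal V$. Since $\mathcal V$ is a positive subspace of maximal dimension,
$$
\langle x-Bx,J(x-Bx)\rangle\le0.\tag{4}
$$

**A decreasing form.** On $\mathbb R^n\times\mathcal V$ define
$$
\Phi(x,v)=s^2\|x\|^2+\langle x-v,J(x-v)\rangle=\|Kx\|^2-2\langle x,Jv\rangle+|v|^2 .
$$
Along $\dot x=Lx$, $\dot v=Av$, we have $J(\dot x-\dot v)=GL(x-v)-s^2(Lx+L^*v)$. Also, $\langle x-v,Lx+L^*v\rangle=\langle x,Lx\rangle-\langle v,Lv\rangle$. Therefore
$$
\tfrac12\dot\Phi=\langle x-v,GL(x-v)\rangle+s^2\langle v,Lv\rangle\le0.\tag{5}
$$
Both trajectories tend to zero, so $\Phi\ge0$ on all of $\mathbb R^n\times\mathcal V$.

**The decoder.** Nonnegativity of $\Phi$ gives $|\langle x,Jv\rangle|\le\|Kx\|\,|v|$. By Riesz representation, there is a linear map $C:\mathcal V\to\operatorname{ran}K$ with
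$$
\langle Kx,Cv\rangle=\langle x,Jv\rangle,\qquad\|Cv\|\le|v|.
$$
It follows that $\|Kx-Cv\|^2\le\Phi(x,v)$. Moreover, $|Bx|^2=\langle x,JBx\rangle\le\|Kx\|\,|Bx|$, so $\|B\|\le\|K\|$. By (5) and (4),
$$
\|Ke^{tL}x-Ce^{tA}Bx\|^2\le\Phi(e^{tL}x,e^{tA}Bx)\le\Phi(x,Bx)\le s^2\|x\|^2 .
$$
Finally, with $D=L\oplus A$, inequality (5) says that $\Phi((I+D)w)\le\Phi((I-D)w)$ for all $w$. Hence $\Phi(Wx,Zv)\le\Phi(x,v)$, and the same argument proves the discrete bound. ∎

**Proof of Theorem 1.** Only the upper bound needs proof. In discrete time let $W=\mathcal T_1$. In continuous time let $W=(I+\mathcal L)(I-\mathcal L)^{-1}$. In both cases,
$$
\|Wf\|\le\|f\|,\qquad\|KWf\|\le\|Kf\|.
$$
In continuous time, these follow from $\langle g,\mathcal Lg\rangle\le0$ and $\langle Kg,K\mathcal Lg\rangle\le0$ with $g=(I-\mathcal L)^{-1}f$.

**Finite sections.** Take an orthonormal eigenbasis of $K^*K$, including a basis of its kernel. Let $Q_n$ project onto the first $n$ basis vectors, with $Q_n=I$ if $n\ge\dim\mathcal F$. Then $Q_n\to I$ strongly and $\|KQ_nf\|\le\|Kf\|$. On $\operatorname{ran}Q_n$ define
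$$
W_n=(1-1/n)\,Q_nW,\qquad L_n=(W_n-I)(W_n+I)^{-1}.
$$
For $x=(W_n+I)y\ne0$,
$$
\langle x,L_nx\rangle=\|W_ny\|^2-\|y\|^2<0,\qquad
\langle Kx,KL_nx\rangle=\|KW_ny\|^2-\|Ky\|^2\le0 .
$$
Choose $s_n$ strictly decreasing to $\sigma_{r+1}(K)$ and avoiding the singular values of $K$. Lemma 1 supplies $A_n,Z_n,B_n,C_n$ of dimension at most $r$, and we extend $B_n$ to $\mathcal F$ as $B_nQ_n$. Along a subsequence the dimension is constant, the contractions $Z_n$ converge to some $Z$, and $B_nf\to Bf$, $C_n^*g\to C^*g$ for all $f,g$. The limits obey the same norm bounds.

Passing to the limit in matrix coefficients gives
$$
\|KW^k-CZ^kB\|\le\sigma_{r+1}(K)\qquad(k\in\mathbb N_0).
$$
This proves the discrete case.

**Continuous time.** For $\lambda>0$ and a contraction $Y$, put
$$
R_\lambda(Y)=(I+Y)\big[(\lambda+1)I+(\lambda-1)Y\big]^{-1}.
$$
This is an absolutely convergent power series in $Y$, so it is continuous under strong convergence of contractions. Its values at $W$, $W_n$ and $Z_n$ are the resolvents at $\lambda$ of $\mathcal L$, $L_n$ and $A_n$.

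Because $Z$ is a contraction, $\ker(Z+I)$ reduces it. Let $\Pi$ project onto the orthogonal complement. On that complement, $A=(Z-I)(Z+I)^{-1}$ is dissipative, and $R_\lambda(Z)=(\lambda-A)^{-1}\Pi$.

For unit vectors $f,g$, consider
$$
\varphi_n(t)=\langle g,(Ke^{tL_n}Q_n-C_ne^{tA_n}B_n)f\rangle,\qquad
\varphi(t)=\langle g,(K\mathcal T_t-Ce^{tA}\Pi B)f\rangle .
$$
We have $|\varphi_n|\le s_n$, and the Laplace transforms of $\varphi_n$ converge to that of $\varphi$ at every $\lambda>0$. A weak-$*$ limit point of $(\varphi_n)$ in $L^\infty(0,\infty)$ has norm at most $\sigma_{r+1}(K)$. By uniqueness of Laplace transforms, it equals $\varphi$ almost everywhere. Since $\varphi$ is continuous, $|\varphi(t)|\le\sigma_{r+1}(K)$ for every $t\ge0$. Thus $(A,\Pi B,C)$ is the required model. ∎

## B Forecasting with DPNets

**Proof of Theorem 2.** The case $\sigma=1$ is trivial, so let $c=\sqrt{1-\sigma^2}>0$. Write $\mathcal T=\sum_i\sigma_i\,u_i\otimes v_i$, $P^\perp=I-P$ and $p_i=\|Pu_i\|^2$, with $p_i=0$ beyond the rank of $\mathcal T$. Since $\sum_ip_i\le r$, we have $\sum_{i>r}p_i\le\sum_{i\le r}(1-p_i)$. Hence
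$$
\Delta=\sum_{i\le r}\sigma_i^2(1-p_i)-\sum_{i>r}\sigma_i^2p_i\ \ge\ \sum_{i\le r}(\sigma_i^2-\sigma^2)(1-p_i).
$$

Split $c\mathcal T=E_1+E_2$, where $E_1$ and $E_2$ have the singular vectors of $\mathcal T$ and the respective coefficients
$$
a_i=\min\big(c\sigma_i,\ \sigma\sqrt{1-\sigma_i^2}\big),\qquad b_i=c\sigma_i-a_i .
$$
Then $\|E_1x\|^2\le\sigma^2(\|x\|^2-\|\mathcal Tx\|^2)$. Also $b_i^2\le c^2\sigma_i^2-a_i^2=(\sigma_i^2-\sigma^2)_+$, so
$$
\|P^\perp E_2\|^2\le\sum_ib_i^2(1-p_i)\le\Delta .
$$

Fix a unit vector $f$. Put $x_k=\mathcal T^kf$, $y_k=(P\mathcal T)^kf$, $d_k=(\|x_{k-1}\|^2-\|x_k\|^2)^{1/2}$ and $\tau=\sum_{0\le k<t}\|x_k\|^2\le t$. The splitting gives
$$
c\|P^\perp x_k\|\le\sigma d_k+\sqrt\Delta\,\|x_{k-1}\|.
$$
For $\beta\in\mathbb R$, let $e_k=x_k-\beta y_k$. Then $e_k=P\mathcal Te_{k-1}+P^\perp x_k$ is an orthogonal sum, so
$$
\|e_t\|^2\le(1-\beta)^2+\sum_{k=1}^t\|P^\perp x_k\|^2 .
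$$
Minkowski's inequality and the identity $\|x_t\|^2+\sum_{k=1}^td_k^2=1$ now yield
$$
\big(\sigma^2\|x_t\|^2+c^2\|e_t\|^2\big)^{1/2}\le\big(\sigma^2+c^2(1-\beta)^2\big)^{1/2}+\sqrt{\tau\Delta}.\tag{6}
$$

For $\beta=1$, we have $x_t-c^2y_t=\sigma(\sigma x_t)+c(ce_t)$. Cauchy–Schwarz and (6) give (1).

For $\beta=1/c$, put $a=\sigma/(1+c)$. Then $1-c=a\sigma$ and $1+a^2=2/(1+c)\le2$. Since $x_t-y_t=a(\sigma x_t)+ce_t$, we obtain
$$
\|x_t-y_t\|\le\sqrt{1+a^2}\,\big(\sigma\sqrt{1+a^2}+\sqrt{\tau\Delta}\big),
$$
which gives (2). ∎

## C Sharpness in discrete time

**Gaussian transfer operators.** We use the following standard facts (Janson, 1997, Ch. 4). Let $S$ be a square matrix with $\|S\|<1$. The kernel $x\mapsto\mathcal N(S^*x,I-S^*S)$ preserves $\mathcal N(0,I)$. Its transfer operator $\Gamma(S)$ acts on the Hermite polynomials of total degree $k$ as the $k$-th symmetric tensor power of $S$.

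In particular, the linear functions form a reducing subspace on which $\Gamma(S)$ acts as $S$. If $S$ has singular values $\tau_j$, then those of $\Gamma(S)$ are the products $\prod_j\tau_j^{k_j}$ with $k_j\in\mathbb N_0$. The singular functions are the corresponding products of Hermite polynomials.

**Proof of Proposition 1(i).** Let $a=\sigma/(1+\sqrt{1-\sigma^2})$. The disc automorphism $(\zeta-a)/(1-a\zeta)$ sends $0$ to $-a$ and $\sigma$ to $a$. Approximating it uniformly, we find a nonconstant real polynomial $p$ with $|p|\le1$ on the unit circle and $p(\sigma)-p(0)>2a-\varepsilon$. The Fejér–Riesz theorem gives a real polynomial $q$ with $|p|^2+|q|^2=1$ on the circle.

The vector $v=(p,q)^\top$ has a lattice factorization (Vaidyanathan, 1993):
$$
v(\zeta)=R_t\operatorname{diag}(1,\zeta)\cdots R_1\operatorname{diag}(1,\zeta)\,w,
$$
with orthogonal matrices $R_k$ and a unit vector $w$. Indeed, $|v|=1$ on the circle makes the leading and constant coefficients of $v$ orthogonal. Choose $R_t$ with second column parallel to the leading coefficient. Then $\operatorname{diag}(1,\zeta^{-1})R_t^*v$ is a polynomial of lower degree with unit norm on the circle, and we iterate.

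Take $\theta\in(\sigma,1)$. On $(\mathbb R^2)^{t+1}$, let $S$ map block $k-1$ to block $k$ by $R_k\operatorname{diag}(\theta,\sigma)$ for $1\le k\le t$, and let it annihilate block $t$. Set $\mathcal T=\Gamma(S)$ and let $r$ count its singular values above $\sigma$. Then $\sigma_{r+1}(\mathcal T)=\sigma$.

Let $P$ project onto the leading $r$ left singular functions, so that $\Delta=0$. On linear functions, $P\mathcal T$ is obtained from $S$ by replacing $\sigma$ with $0$. Applying both $t$-th powers to $w$ in block $0$ gives
$$
\|\mathcal T^t-(P\mathcal T)^t\|\ge\theta^t\,|p(\sigma/\theta)-p(0)|.
$$
This exceeds $2a-\varepsilon$ when $\theta$ is close to one. ∎

**Proof of Proposition 1(ii).** Choose $\beta,\phi\in(0,\pi/4]$ with $\tan\beta=t^{-1/2}$ and $\sin^2\phi=\Delta$. Let $(Y_k)$ be the stationary symmetric chain on $\{\pm1\}$ with $\mathbb EY_0Y_1=\cos\beta$, and put $X_k=(Y_k,Y_{k+1})$. If $a,b$ are the two coordinate functions, then $\mathcal T=\mathbf 1\otimes\mathbf 1+b\otimes a$. Its singular values are $1,1,0,0$.

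Let $w\in\operatorname{span}(a,b)$ be the unit vector at angle $\phi$ from $b$ and $\beta+\phi$ from $a$. The representation $\operatorname{span}(\mathbf 1,w)$ has gap $\sin^2\phi=\Delta$. Moreover,
$$
\|\mathcal T^ta\|=\cos^{t-1}\beta\ge e^{-1/2},\qquad
\|(P\mathcal T)^ta\|\le\cos^{t-1}(\beta+\phi)\le\big(1-\sqrt{\Delta/t}\big)^{t-1}\cos^{t-1}\beta .
$$
The difference of these norms is at least $e^{-1/2}(1-e^{-\sqrt{t\Delta}/2})\ge\sqrt{t\Delta}/5$. ∎

## D Generator regression

### D.1 Proof of Theorem 3(i)

Write $K=\mathcal T_h=\sum_j\sigma_j\,u_j\otimes v_j$. For $n$ with $\sigma_n>0$, let $L_n=(\langle u_i,\mathcal Lu_j\rangle)_{i,j\le n}$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Commutation of $K$ and $\mathcal T_t$ gives
$$
\sigma_i^{-1}\langle u_i,\mathcal T_tu_j\rangle\,\sigma_j=\langle v_i,\mathcal T_tv_j\rangle .
$$
The matrices $(\langle u_i,\mathcal T_tu_j\rangle)$ and $(\langle v_i,\mathcal T_tv_j\rangle)$ are contractions equal to $I$ at $t=0$. Differentiating there shows that
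$$
L_n\quad\text{and}\quad\Sigma^{-1}L_n\Sigma\quad\text{are dissipative.}\tag{7}
$$

Fix a unit vector $f$ and put $f_n(t)=e^{t\mathcal L_n}P_nKf$. Let $x,y\in\mathbb R^n$ be the coordinates of $f_n$ and $f_{n-1}$. Then $y_n=0$, $\dot x=L_nx$ and $\dot y=L_ny-\alpha\mathbf e_n$, where $\alpha=(L_ny)_n$. By (7),
$$
\frac12\frac{d}{dt}\Big(\|x-y\|^2+\sigma_n^2\|\Sigma^{-1}(x+y)\|^2\Big)\le\alpha x_n-\alpha x_n=0 .
$$
At $t=0$, the bracket equals $\sigma_n^2\big(4\sum_{j<n}\langle v_j,f\rangle^2+2\langle v_n,f\rangle^2\big)\le4\sigma_n^2$. Hence $\|f_n(t)-f_{n-1}(t)\|\le2\sigma_n$ for all $t$.

It remains to identify the limit of $f_n$. Let $Q_n$ project onto $\operatorname{span}(v_1,\dots,v_n)$, so that $(I-P_n)K=K(I-Q_n)$. The operator $\mathcal LK$ is bounded by the closed graph theorem, and it vanishes on $\ker K$. Duhamel's formula and dominated convergence give
$$
\|P_n\mathcal T_{h+t}f-f_n(t)\|\le\int_0^t\|\mathcal LK(I-Q_n)\mathcal T_sf\|\,ds\longrightarrow0 .
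$$
If $K$ has finite rank, the integral vanishes at $n=\operatorname{rank}K$. In either case $f_n(t)$ tends to $\mathcal T_{h+t}f$, and summing over $n>r$ proves the claim. ∎

### D.2 Proof of Theorem 3(ii)

We use the following consequence of first-order perturbation theory. If the top singular value of $e^{\tau L}$ is simple, with unit left singular vector $u_\tau$, then
$$
\frac{d}{d\tau}\log\|e^{\tau L}\|=\langle u_\tau,Lu_\tau\rangle.\tag{8}
$$
The same holds for $e^{\tau L}Y$ with a fixed operator $Y$. So rank-one generator regression extrapolates the instantaneous decay rate of the norm. We construct a nearly rank-one system whose norm decays slowly but has a steep slope at one instant.

Fix $m\ge8$ and $\xi\in(0,1/2]$.

**Step 1: a system with a delay.** Let $S_ty(s)=y(s+t)$ be the left shift on scalar or vector-valued $L^2(0,\infty)$. For an integer $N$, let $F$ be the causal convolution with transfer function
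$$
g(\zeta)=\frac mN\sum_{k=1}^N\frac{\zeta}{\zeta+2^k}.
$$
On the imaginary axis,
$$
|g(i\omega)|\le m\min(1,|\omega|/N),\qquad
|\operatorname{Im}g(i\omega)|\le\frac mN\sum_k\frac{2^k|\omega|}{\omega^2+4^k}\le\frac{4m}N .
$$
Thus $\|F\|\le m$ and $\|F-F^*\|\le8m/N$.

Let $\mathcal D=\operatorname{span}\{e^{-2^ks}:1\le k\le N\}$. For every $q$ we have $S_tFq-FS_tq=S_tF(q\mathbf 1_{(0,t)})\in\mathcal D$. Consequently, if $\mathcal Q\subset L^2(0,\infty)$ is closed and shift-invariant, then so is
$$
\mathcal G(\mathcal Q)=\{(q,\,Fq+e):q\in\mathcal Q,\ e\in\mathcal D\}\subset L^2(0,\infty;\mathbb R^2).
$$
Choose $h\ge1$ with $\|S_h|_{\mathcal D}\|\le1/N$. Put
$$
q_0(s)=e^{-s},\quad z=(q_0,Fq_0),\quad \mathcal Q_\infty=L^2(0,h)+\mathbb Rq_0,\quad \mathcal G_\infty=\mathcal G(\mathcal Q_\infty),\quad \nu(\tau)=\|S_\tau|_{\mathcal G_\infty}\|.
$$
The range of $S_h|_{\mathcal G_\infty}$ lies in the invariant space $\mathbb Rz+(0\oplus\mathcal D)$. This space has dimension $N+1$, and the generator on it is $d/ds$. The right translate of $z$ by $h$ belongs to $\mathcal G_\infty$. Hence $\nu(h)=1$, with left singular vector $z/\|z\|$.

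Now let $y=(q,Fq+e)$ with $q\in L^2(0,h)$. Such vectors form a subspace of codimension one in $\mathcal G_\infty$. Since $F^*q$ vanishes beyond $h$ and $\|e\|\le(1+m)\|y\|$,
$$
\|S_hy\|\le\|(F-F^*)q\|+\|e\|/N\le\frac{10m}N\|y\|.
$$
Thus $S_h|_{\mathcal G_\infty}$ has at most $N$ further nonzero singular values, each at most $10m/N$. Their $\ell^p$ norm tends to zero as $N\to\infty$, because $p>1$.

By dominated convergence, $Fq_0\to0$ in $L^2$ as $N\to\infty$. However, $z(0)=(1,m)$ for every $N$. Using (8) for the right derivative,
$$
\nu'(h^+)=\frac{\langle z,z'\rangle}{\|z\|^2}=-\frac{1+m^2}{2\|z\|^2}\longrightarrow-(1+m^2),
\qquad
\nu(h+t)\ge\frac{\|S_tz\|}{\|z\|}\longrightarrow e^{-t}.
$$
We may therefore fix $N$, and then $t_0\in(0,1/m)$, so that
$$
\nu(h+t_0)<e^{-m^2t_0}\nu(h),\qquad
\nu(h+2/m)>e^{-3/m},\qquad
\sum_{j\ge2}\sigma_j(S_h|_{\mathcal G_\infty})^p<\xi^p.\tag{9}
$$

**Step 2: passage to finite dimensions.** Let $\mathcal Q_n$ be spanned by $q_0$ and the functions $n^{-s/h}\varphi(s)$, where $\varphi$ is an $h$-periodic trigonometric polynomial of degree at most $n$. This space is shift-invariant, and $\mathcal G_n=\mathcal G(\mathcal Q_n)$ has dimension at most $2n+N+2$.

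For $q\in\mathcal Q_n$ we have $S_hq-q/n\in\mathbb Rq_0$, so
$$
\operatorname{dist}(q,\mathcal Q_\infty)=\operatorname{dist}(S_hq,\mathbb Rq_0)\le\|q\|/n .
$$
Every unit vector of $\mathcal G_n$ therefore lies within $(1+m)/n$ of $\mathcal G_\infty$. It follows that
$$
\sigma_j(S_\tau|_{\mathcal G_n})\le\sigma_j(S_\tau|_{\mathcal G_\infty})+(1+m)/n\qquad\text{for all }j,\tau.
$$
Over the $O(n)$ indices, the added terms have $\ell^p$ norm $O(n^{1/p-1})$, which tends to zero.

Conversely, let $\chi\in C_c^\infty(0,h)$. The second derivative of $n^{s/h}\chi(s)$ is $O(n\log^2n)$. Its Fourier sum $\varphi_n$ of degree $n$ therefore has error $O(n^{-1}\log^2n)$ in $L^2(0,h)$. Thus $n^{-s/h}\varphi_n\to\chi$ in $L^2(0,\infty)$. By density, every vector of $\mathcal G_\infty$ is a limit of vectors of $\mathcal G_n$.

Together, these facts give $\nu_n(\tau):=\|S_\tau|_{\mathcal G_n}\|\to\nu(\tau)$ for every $\tau$. Fix $n$ so large that (9) holds with $\mathcal G_n$ and $\nu_n$. In an orthonormal basis, write $S_\tau|_{\mathcal G_n}=e^{\tau L}$, where $L$ is dissipative.

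Singular values are nonincreasing in $\tau$. On $[h,h+2/m]$, the first therefore exceeds $e^{-3/m}>1/2$ and the second is below $\xi\le1/2$. By (8), (9) and the mean value theorem, there is $h'\in(h,h+t_0)$ whose top left singular vector $u$ satisfies
$$
\langle u,Lu\rangle<-m^2,\qquad\text{while}\qquad\|e^{(h'+1/m)L}\|>e^{-3/m}.\tag{10}
$$

**Step 3: the diffusion.** Put $L_0=L-(mh')^{-1}I$, which is strictly dissipative, and consider
$$
dX_t=L_0^*X_t\,dt+(-L_0-L_0^*)^{1/2}\,dW_t ,
$$
where $W_t$ is a standard Brownian motion. This process is nondegenerate, preserves $\mathcal N(0,I)$, and has $\mathcal T_t=\Gamma(e^{tL_0})$. We use the lag $h'$. The singular values $\tau_j$ of $e^{h'L_0}$ satisfy
$$
\xi<e^{-4/m}\le\tau_1\le e^{-1/m},\qquad\sum_{j\ge2}\tau_j^p<\xi^p .
$$
On Hermite polynomials of degree $k$, the generator has norm $O(k)$ and $\mathcal T_{h'}$ has norm $\tau_1^k$. Hence $\mathcal T_{h'}$ is compact and maps into the domain of $\mathcal L$.

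Let $r\ge2$ count the integers $k\ge0$ with $\tau_1^k>\xi$. Then $\sigma_r>\xi\ge\sigma_{r+1}$, and the leading $r$ left singular functions are the Hermite polynomials in $\langle u,x\rangle$ of degree below $r$. The remaining singular values satisfy
$$
\sum_{j>r}\sigma_j^p=\frac{\tau_1^{rp}+\prod_{j\ge2}(1-\tau_j^p)^{-1}-1}{1-\tau_1^p}\le\frac{3\xi^p}{1-e^{-p/m}}.\tag{11}
$$

On linear functions, the regression forecast $e^{t\mathcal L_r}P_r\mathcal T_{h'}$ acts as $e^{t\langle u,L_0u\rangle}(u\otimes u)e^{h'L_0}$. By (10), its norm at $t=1/m$ is at most $e^{-m}$. The true operator acts as $e^{(h'+1/m)L_0}$, whose norm is at least $e^{-5/m}$. Therefore
$$
\mathcal E_r^{\rm gen}(h')\ge e^{-5/m}-e^{-m}.
$$
Choose $m$ so that this is at least $1-\varepsilon$, and then $\xi$ so that (11) is at most $\varepsilon^p$. ∎
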